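\documentclass[12pt]{article}
\usepackage{amsthm,amsmath,amssymb,fullpage}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{condition}{Condition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\da}{\delta_{\mathtt{a}}}
\newcommand{\ds}{\delta_{\mathtt{s}}}
\newcommand{\dopt}{\delta_{\mathtt{opt}}}

\begin{document}

\title{\bf A Short Proof of the Oracle Inequality for\\ Neural Generative Distributional Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The conditional law of a response $Y$ given $X$ can be learned by fitting a neural generator $g(X,U)$ with the energy loss. Chai, Fan and Gu (2026) proved an oracle inequality for this estimator, with a fast rate in the sample size and an explicit dependence on the number of simulated noises. This paper gives a short proof of their theorem. We write the loss as an average of zero-one losses and control the sampling and simulation errors together, by one exponential moment bound. No chaining, peeling or Talagrand inequality is needed. The proof covers every noise distribution and requires no bound on the covariates or the network weights.
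\end{abstract}

\section{Introduction}

Many prediction problems call for the whole conditional distribution of a response. Generative distributional regression represents this distribution as the law of $g(x,U)$, where $U$ is a simulated noise. Moments, quantiles and prediction intervals are then obtained by sampling. When $g$ is a neural network trained with the energy loss \citep{shen}, the fit is computed much like an ordinary regression.

The main theorem of \citet[Theorem 4.1]{cfg} shows that the fit also obeys a regression-type oracle inequality, up to a term that decays with the number of simulated noises. Their proof treats the two sources of randomness separately. The sampling error is split into two empirical processes. Each is handled by an entropy conversion, a comparison of empirical and population norms, chaining, Talagrand's inequality and peeling. The simulation error is handled by concentration for $U$-statistics, Bernstein's inequality and another chaining argument.

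This paper shows that the separation can be avoided, and that these tools are then unnecessary. The proof rests on three observations.
\begin{itemize}
\item The empirical energy loss is an exact average of zero-one losses, over a threshold and over a choice of disjoint noise pairs. By Jensen's inequality, it suffices to treat one threshold and one choice of pairs.
\item An observation together with its own $q$ noise pairs is a single i.i.d.\ data point. Its excess loss $w$ satisfies $\E w^2\le 4\,\E w+1/(4q)$. The first term gives the fast rate, and the second accounts for all of the simulation error.
\item On a finite sample, the networks produce finitely many zero-one losses. The supremum over networks can therefore be bounded by a sum, with no discretization error.
\end{itemize}
The only result quoted without proof is the classical bound on the number of sign patterns of polynomials. For bounded inputs and weights, Appendix~\ref{app:grid} removes this citation too.

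\subsection{Related Works}

\noindent\textbf{Theory for energy-trained generators.}
The theorem proved here is due to \citet{cfg}. The closest alternative analysis we know is that of \citet{martino}, who obtain an inequality of the same form for conditional MMD losses, under assumptions that exclude the energy kernel. They also separate the two errors, using one-shot localization for the first and a decomposition into linear and degenerate $U$-statistic parts for the second. \citet{tan} derive rates under a finite simulation budget by a localized Bernstein-type analysis. \citet{huang} and \citet{chen} allow multivariate responses and obtain slower rates in expectation.

\smallskip
\noindent\textbf{Representations of the loss.}
The continuous ranked probability score is an integral of Brier scores over thresholds \citep{matheson}; see \citet{ferro} for the unbiased ensemble versions of these scores. \citet{padilla} estimate conditional distributions one threshold at a time, whereas thresholds enter here only in the analysis. Writing a $U$-statistic as an average over disjoint pairs is the device of \citet{hoeffding}, which \citet{cfg} also use.

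\smallskip
\noindent\textbf{Fast rates by symmetrization.}
Bounding the second moment of an excess loss by its mean is the standard route to fast rates \citep{bm}. Our Lemma~\ref{lem:swap} is the swapping argument of \citet{vc} with a quadratic offset, an idea developed by \citet{liang}, \citet{zh} and, for Laplace transforms, \citet{kanade}. The layerwise count in Proposition~\ref{prop:count} follows \citet{bmm} and \citet{bhlm}. Our contribution is to combine these known tools so that one bound covers both errors.

\subsection{Organization and Notations}

Sections~\ref{sec:setup} and~\ref{sec:method} recall the model and the estimator, and Section~\ref{sec:theory} states the theorem. Appendix~\ref{app:proof} contains the complete proof. Appendix~\ref{app:grid} is an optional variant.

\smallskip
\noindent\textbf{Notation.} Let $[n]=\{1,\dots,n\}$. The relation $a\lesssim b$ means that $a\le Cb$ with a universal constant $C$. For a probability measure $P$ and a function $w$, we write $Pw=\int w\,dP$.

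\section{Setup}\label{sec:setup}

\subsection{Conditional Generators}

Let $(X,Y)\sim\mu_0$ take values in $\R^p\times\R$, and let $U\sim\mu_u$ be an independent noise in $\R^{\tilde d}$. Put $d=p+\tilde d$. The true conditional CDF and the one induced by a generator $g:\R^d\to\R$ are
\[
F^\star(x,s)=\mathbb{P}(Y\le s\mid X=x),\qquad F_g(x,s)=\mathbb{P}\{g(x,U)\le s\}.
\]
The error of $g$ is measured by
\[
\|F_g-F^\star\|_2^2=\E_X\int_{\R}\{F_g(X,s)-F^\star(X,s)\}^2\,ds .
\]

\subsection{Stochastic Neural Networks}

Let $\sigma$ be the entrywise ReLU. Consider
\[
f_\theta=T_{L+1}\circ\sigma\circ T_L\circ\cdots\circ\sigma\circ T_1,
\]
where the $T_l$ are affine maps and the layer widths are $(d,N,\dots,N,1)$. The vector $\theta\in\R^W$ lists all weights and biases. If $d\le N$, then
\begin{equation}\label{eq:W}
W\le LN(N+1)+N+1\le 4LN^2 .
\end{equation}
For a truncation level $M>0$ and a weight bound $B\in(0,\infty]$, the class of generators is
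\[
\G=\{g_\theta:\|\theta\|_\infty\le B\},\qquad g_\theta=\max\{-M,\min\{f_\theta,M\}\}.
\]

\section{Method}\label{sec:method}

Given data $\{(X_i,Y_i)\}_{i=1}^n$ and integers $m_1\ge1$ and $m_2\ge2$, draw i.i.d.\ noises $U_{b,i,k}\sim\mu_u$ for $b\in[m_1]$, $i\in[n]$ and $k\in[m_2]$, independently of the data. With $G_{b,i,k}=g(X_i,U_{b,i,k})$, the empirical energy loss is
\begin{equation}\label{eq:loss}
\mathsf{R}_{n,m}(g)=\frac1n\sum_{i=1}^n\sum_{b=1}^{m_1}\sum_{k\ne k'}
\frac{|G_{b,i,k}-Y_i|+|G_{b,i,k'}-Y_i|-|G_{b,i,k}-G_{b,i,k'}|}{m_1m_2(m_2-1)} .
\end{equation}
This is the objective (3.2) of \citet{cfg}, with both of its terms written as averages over ordered pairs. The estimator is any $\hat g\in\G$ such that
\begin{equation}\label{eq:erm}
\mathsf{R}_{n,m}(\hat g)\le\inf_{g\in\G}\mathsf{R}_{n,m}(g)+\dopt .
\end{equation}

\section{Theoretical Analysis}\label{sec:theory}

We need only the following part of Condition 4.1 of \citet{cfg}.

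\begin{condition}[Regularity]\label{cond}
For some $c_0>0$:
\begin{itemize}
\item[(a)] the pairs $(X_i,Y_i)$ are independent with law $\mu_0$;
\item[(b)] $|Y|\le c_0$ almost surely;
\item[(c)] $n\ge3$, $N\ge d$ and $M=c_0$.
\end{itemize}
\end{condition}

For $t>0$, the approximation error and the stochastic error are
\[
\da=\inf_{g\in\G}\|F_g-F^\star\|_2^2,\qquad \ds=\frac{(NL)^2\log n+t}{n}.
\]

\begin{theorem}\label{thm:main}
There is a universal constant $C$ with the following property. Under Condition~\ref{cond}, for every noise law $\mu_u$ and all $m_1\ge1$, $m_2\ge2$ and $t>0$,
\begin{equation}\label{eq:main}
\|F_{\hat g}-F^\star\|_2^2\le 3\da+\dopt+Cc_0\left(\ds+\sqrt{\frac{\ds}{m_1m_2}}\right)
\end{equation}
with probability at least $1-2e^{-t}$.
\end{theorem}

\begin{remark}
Theorem 4.1 of \citet{cfg} follows, with their constant equal to $\max\{3,Cc_0\}$. Their assumptions that $X$ is bounded and that $\log B,\log(NL)\lesssim\log n$ are not used.
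\end{remark}

\begin{remark}
The statement in \citet{cfg} places no restriction on $\mu_u$, while the covering numbers in its proof are computed over a bounded set of inputs. The proof below applies directly to Gaussian and other unbounded noises, with no extra logarithmic factor.
\end{remark}

\begin{thebibliography}{99}\small

\bibitem[Anthony and Bartlett(1999)]{ab}
Anthony, M. and Bartlett, P. L. (1999). \emph{Neural Network Learning: Theoretical Foundations}. Cambridge University Press.

\bibitem[Bartlett et al.(2019)]{bhlm}
Bartlett, P. L., Harvey, N., Liaw, C. and Mehrabian, A. (2019). Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. \emph{J. Mach. Learn. Res.}, 20. arXiv:1703.02930.

\bibitem[Bartlett et al.(1998)]{bmm}
Bartlett, P. L., Maiorov, V. and Meir, R. (1998). Almost linear VC-dimension bounds for piecewise polynomial networks. \emph{Neural Computation}, 10, 2159--2173.

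\bibitem[Bartlett and Mendelson(2006)]{bm}
Bartlett, P. L. and Mendelson, S. (2006). Empirical minimization. \emph{Probab. Theory Related Fields}, 135, 311--334.

\bibitem[Chai et al.(2026)]{cfg}
Chai, J., Fan, J. and Gu, Y. (2026). Neural generative distributional regression. arXiv:2605.02062.

\bibitem[Chen et al.(2026)]{chen}
Chen, J., Guo, Z. and Shen, X. (2026). Error analysis of neural-network-based engression. arXiv:2607.27723.

\bibitem[Ferro(2014)]{ferro}
Ferro, C. A. T. (2014). Fair scores for ensemble forecasts. \emph{Q. J. R. Meteorol. Soc.}, 140, 1917--1923.

\bibitem[Hoeffding(1963)]{hoeffding}
Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. \emph{J. Amer. Statist. Assoc.}, 58, 13--30.

\bibitem[Huang et al.(2026)]{huang}
Huang, J., Xu, G. and Zhu, J. (2026). Theoretical analysis of engression and reverse Markov engression. arXiv:2606.01002.

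\bibitem[Kanade et al.(2022)]{kanade}
Kanade, V., Rebeschini, P. and Va\v{s}kevi\v{c}ius, T. (2022). Exponential tail local Rademacher complexity risk bounds without the Bernstein condition. arXiv:2202.11461.

\bibitem[Liang et al.(2015)]{liang}
Liang, T., Rakhlin, A. and Sridharan, K. (2015). Learning with square loss: Localization through offset Rademacher complexity. In \emph{Conference on Learning Theory}.

\bibitem[Madrid Padilla et al.(2025)]{padilla}
Madrid Padilla, C. M., Madrid Padilla, O. H. and Chatterjee, S. (2025). Risk bounds for distributional regression. arXiv:2505.09075.

\bibitem[Martino et al.(2026)]{martino}
Martino, M., Hosseini, B., Sagiv, A. and Taghvaei, A. (2026). On the error analysis of triangular transport maps for conditional generation via MMD-based objectives. arXiv:2610.33610.

\bibitem[Matheson and Winkler(1976)]{matheson}
Matheson, J. E. and Winkler, R. L. (1976). Scoring rules for continuous probability distributions. \emph{Management Science}, 22, 1087--1096.

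\bibitem[Schmidt-Hieber(2020)]{sh}
Schmidt-Hieber, J. (2020). Nonparametric regression using deep neural networks with ReLU activation function. \emph{Ann. Statist.}, 48, 1875--1897.

\bibitem[Shen and Meinshausen(2025)]{shen}
Shen, X. and Meinshausen, N. (2025). Engression: Extrapolation through the lens of distributional regression. \emph{J. R. Stat. Soc. Ser. B}, 87.

\bibitem[Tan et al.(2026)]{tan}
Tan, W., Li, B. and Xue, L. (2026). Belted engression: Sufficient dimension reduction for generative distributional regression. arXiv:2609.23789.

\bibitem[Vapnik and Chervonenkis(1971)]{vc}
Vapnik, V. N. and Chervonenkis, A. Ya. (1971). On the uniform convergence of relative frequencies of events to their probabilities. \emph{Theory Probab. Appl.}, 16, 264--280.

\bibitem[Warren(1968)]{warren}
Warren, H. E. (1968). Lower bounds for approximation by nonlinear manifolds. \emph{Trans. Amer. Math. Soc.}, 133, 167--178.

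\bibitem[Zhivotovskiy and Hanneke(2016)]{zh}
Zhivotovskiy, N. and Hanneke, S. (2016). Localization of VC classes: Beyond local Rademacher complexities. arXiv:1606.00922.

\end{thebibliography}

\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:proof}

Let $\E_s$ denote the average over a threshold $s$ that is uniform on $(-c_0,c_0)$. Define
\[
D(g)=\frac{\|F_g-F^\star\|_2^2}{2c_0},\qquad
\hat D(g)=\frac{\mathsf{R}_{n,m}(g)}{4c_0}-\frac1n\sum_{i=1}^n\E_s\big(F^\star(X_i,s)-\ind{Y_i\le s}\big)^2 .
\]
The subtracted term does not depend on $g$. The two CDFs agree outside $[-c_0,c_0]$, so
\[
D(g)=\E_s\E_X\{F_g(X,s)-F^\star(X,s)\}^2\le1 .
\]
Put $q=\min\{n,\,m_1\lfloor m_2/2\rfloor\}$, and let $\Pi$ be the largest number of ways in which thresholded networks can label $4n^2$ inputs:
\[
\Pi=\max_{|s|<c_0}\ \max_{v_1,\dots,v_{4n^2}\in\R^d}\ \#\Big\{\big(\ind{g(v_j)\le s}\big)_{j\in[4n^2]}:g\in\G\Big\}.
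\]
We use two propositions, both under Condition~\ref{cond}. The first controls all of the randomness, and the second is a deterministic count.

\begin{proposition}\label{prop:dev}
Fix $0<\lambda\le1/32$ and $t>0$. With probability at least $1-2e^{-t}$, every $g\in\G$ satisfies
\begin{equation}\label{eq:dev}
|\hat D(g)-D(g)|\le\frac12D(g)+r,\qquad\text{where}\quad r=\frac{\lambda}{q}+\frac{\log\Pi+t}{n\lambda}.
\end{equation}
\end{proposition}

\begin{proposition}\label{prop:count}
If $NL\le n$, then $\log\Pi\le64(NL)^2\log n$.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $NL>n$, then $\ds\ge1$ and \eqref{eq:main} follows from $D(\hat g)\le1$. Suppose that $NL\le n$, and take $\lambda=\min\{1/32,\sqrt{q\ds}\}$. Proposition~\ref{prop:count} and the bound $1/q\le 1/n+3/(m_1m_2)\le\ds+3/(m_1m_2)$ give
\[
r\le\frac\lambda q+\frac{64\ds}{\lambda}\lesssim\ds+\sqrt{\frac{\ds}{q}}\lesssim\ds+\sqrt{\frac{\ds}{m_1m_2}} .
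\]
On the event \eqref{eq:dev}, it follows from \eqref{eq:erm} that for every $g\in\G$,
\[
\frac12D(\hat g)-r\le\hat D(\hat g)\le\hat D(g)+\frac{\dopt}{4c_0}\le\frac32D(g)+r+\frac{\dopt}{4c_0}.
\]
Multiplying by $4c_0$ and taking the infimum over $g$ gives $\|F_{\hat g}-F^\star\|_2^2\le3\da+\dopt+8c_0r$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:dev}}

The following exponential moment bound is proved in Section~\ref{app:swap}.

\begin{lemma}\label{lem:swap}
Let $P_n$ be the empirical measure of i.i.d.\ points $Z_1,\dots,Z_n\sim P$. Let $\mathcal{W}$ be a countable class of measurable functions with values in $[-1/10,1/10]$ that has at most $\Pi$ distinct restrictions to any $2n$ points. Then
\[
\E\sup_{w\in\mathcal{W}}\exp\big\{n\,(Pw-P_nw-4Pw^2)\big\}\le\Pi .
\]
\end{lemma}

\noindent\textbf{Reduction to zero-one losses.}
For $y,a,a'\in[-c_0,c_0]$, let
\[
h_s(y,a,a')=\big(\ind{a\le s}-\ind{y\le s}\big)\big(\ind{a'\le s}-\ind{y\le s}\big).
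\]
This equals one if the threshold $s$ separates $y$ from both $a$ and $a'$, and zero otherwise. Since $|a-y|=2c_0\,\E_s(\ind{a\le s}-\ind{y\le s})^2$ and $\alpha^2+\beta^2-(\alpha-\beta)^2=2\alpha\beta$,
\begin{equation}\label{eq:cut}
|a-y|+|a'-y|-|a-a'|=4c_0\,\E_s h_s(y,a,a').
\end{equation}
For a point $z=(x,y,u_1,u_1',\dots,u_q,u_q')$, define the excess loss
\[
w_{g,s}(z)=\frac1q\sum_{j=1}^q h_s\big(y,g(x,u_j),g(x,u_j')\big)-\big(F^\star(x,s)-\ind{y\le s}\big)^2\in[-1,1].
\]

Let $\pi=\{(b_j,k_j,k_j')\}_{j=1}^q$ be uniform among the sequences in $[m_1]\times[m_2]^2$ for which the $2q$ indices $(b_j,k_j)$, $(b_j,k_j')$ are all distinct. Such sequences exist because $q\le m_1\lfloor m_2/2\rfloor$. For each fixed $\pi$, the points
\[
Z_i^\pi=\big(X_i,\,Y_i,\,(U_{b_j,i,k_j},U_{b_j,i,k_j'})_{j\in[q]}\big),\qquad i\in[n],
\]
are i.i.d.\ with law $P=\mu_0\otimes\mu_u^{\otimes2q}$. Let $P_n^\pi$ be their empirical measure. By symmetry, each $(b_j,k_j,k_j')$ is uniform over the triples $(b,k,k')$ with $k\ne k'$. Hence \eqref{eq:loss} and \eqref{eq:cut} give
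\begin{equation}\label{eq:mix}
\hat D(g)=\E_{s,\pi}\,P_n^\pi w_{g,s},
\end{equation}
where $\E_{s,\pi}$ averages over $s$ and $\pi$ with the data and the noises held fixed.

\medskip
\noindent\textbf{Two moments.}
Fix $g$ and $s$, and abbreviate $F=F_g(X,s)$, $F^\star=F^\star(X,s)$ and $J=\ind{Y\le s}$. Under $P$ and given $(X,Y)$, the $q$ terms $h_s$ are independent Bernoulli variables with mean $(F-J)^2$. So $w_{g,s}$ has conditional variance at most $1/(4q)$ and conditional mean
\[
(F-J)^2-(F^\star-J)^2=(F-F^\star)(F+F^\star-2J).
\]
Since $\E[J\mid X]=F^\star$, we have $Pw_{g,s}=\E(F-F^\star)^2$. Since $|F+F^\star-2J|\le2$, we have $Pw_{g,s}^2\le4\,\E(F-F^\star)^2+1/(4q)$. Averaging over $s$ yields
\begin{equation}\label{eq:mom}
\E_sPw_{g,s}=D(g),\qquad \E_sPw_{g,s}^2\le4D(g)+\frac1{4q}.
\end{equation}

\medskip
\noindent\textbf{Conclusion.}
The function $\theta\mapsto\hat D(g_\theta)$ is continuous and bounded by one. Its expectation $D(g_\theta)$ is then continuous by dominated convergence. It therefore suffices to prove \eqref{eq:dev} on the countable set $\G_0\subset\G$ of networks with rational parameters.

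For $\eta\in\{\lambda,-\lambda\}$, let
\[
S_\eta=\sup_{g\in\G_0}\Big\{\eta\big(D(g)-\hat D(g)\big)-\frac\lambda2D(g)-\frac{\lambda^2}{q}\Big\}.
\]
By \eqref{eq:mix}, \eqref{eq:mom} and $16\lambda^2\le\lambda/2$,
\[
S_\eta\le\E_{s,\pi}\sup_{g\in\G_0}\Big\{(P-P_n^\pi)(\eta w_{g,s})-4P(\eta w_{g,s})^2\Big\}.
\]
Fix $s$ and $\pi$. The values of $w_{g,s}$ at $2n$ points depend on $g$ only through the labels $\ind{g(v)\le s}$ of $4nq\le4n^2$ inputs $v$. Also $|\eta w_{g,s}|\le1/32$. Thus Lemma~\ref{lem:swap} applies to $\{\eta w_{g,s}:g\in\G_0\}$. Jensen's inequality for $\E_{s,\pi}$ and Fubini's theorem now give $\E e^{nS_\eta}\le\Pi$.

By Markov's inequality, $S_\eta\le(\log\Pi+t)/n$ with probability at least $1-e^{-t}$. Using both signs of $\eta$ and dividing by $\lambda$ proves \eqref{eq:dev}.\qed

\subsection{Proof of Proposition~\ref{prop:count}}

We use the bound of \citet{warren} in the form given by \citet[Theorem 8.3]{ab}: if $p_1,\dots,p_K$ are real polynomials of degree at most $l$ in $W\le K$ variables, with $l\ge1$, then the vector $(\ind{p_j(\theta)>0})_{j\in[K]}$ takes at most $2(2eKl/W)^W$ values as $\theta$ ranges over $\R^W$. In particular, it takes at most $(11Kl)^W$ values. This last bound also holds for $K<W$, when there are at most $2^K$ values.

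Fix $|s|<c_0$ and $v_1,\dots,v_{4n^2}$, and put $K=4n^2N$. For each hidden layer, record which of its $K$ pre-activations at these inputs are positive. For layer $L+1$, record which of the numbers $f_\theta(v_j)-s$ are positive. The last record determines the labels, because $g_\theta\le s$ is equivalent to $f_\theta\le s$ when $|s|<M$.

Once the records of the layers before layer $l$ are fixed, every earlier ReLU acts at each input as a known one of two maps, the identity or zero. The numbers examined at layer $l$ then agree with fixed polynomials in $\theta$ of degree at most $l\le2L$. So the record of layer $l$ has at most $(22KL)^W$ possible values. Multiplying over the $L+1$ layers and using \eqref{eq:W}, $NL\le n$ and $n\ge3$, we get
\[
\Pi\le(88n^2NL)^{W(L+1)}\le(88n^3)^{8N^2L^2}\le n^{64N^2L^2}.
\]
This is the claimed bound.\qed

\subsection{Proof of Lemma~\ref{lem:swap}}\label{app:swap}

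For $|a|,|b|\le1/10$, we have
\begin{equation}\label{eq:two}
\frac12\left(e^{b-a-4b^2}+e^{a-b-4a^2}\right)=e^{-2(a^2+b^2)}\cosh\big\{(b-a)(1-2a-2b)\big\}\le1,
\end{equation}
because $\cosh x\le e^{x^2/2}$, $(1-2a-2b)^2\le2$ and $(b-a)^2\le2(a^2+b^2)$.

Let $Z_1',\dots,Z_n'$ be an independent copy of the sample, and put
\[
\xi(w)=\sum_{i=1}^n\big\{w(Z_i')-w(Z_i)-4w(Z_i')^2\big\}.
\]
The exponent in the lemma is $\E[\xi(w)\mid Z_1,\dots,Z_n]$. By Jensen's inequality, it suffices to show that $\E\sup_we^{\xi(w)}\le\Pi$.

This expectation is unchanged if we swap $Z_i$ and $Z_i'$ with probability $1/2$, independently for each $i$. Condition on the $2n$ points before the swaps. The supremum then runs over at most $\Pi$ representatives, which do not depend on the swaps, and we bound it by the sum over them. For each representative $w$, the average of $e^{\xi(w)}$ over the swaps is a product of $n$ factors of the form \eqref{eq:two}, with $a=w(Z_i)$ and $b=w(Z_i')$. Each product is at most one, so the sum is at most $\Pi$.\qed

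\section{A Variation for Bounded Inputs and Weights}\label{app:grid}

This appendix is not needed for Theorem~\ref{thm:main}. It shows that, in the bounded setting of the proof in \citet{cfg}, the sign pattern bound can be replaced by the usual rounding of weights, as in \citet{sh} and \citet{cfg}. Assume, in addition to Condition~\ref{cond}, that $\|(X,U)\|_\infty\le A$ almost surely for some $A\ge1$, and that $\log B,\log(NL)\lesssim\log n$.

Put $\kappa=(N+1)\max\{B,1\}$. On inputs bounded by $A$, the outputs of layer $l$ are bounded by $A\kappa^l$. If two networks in $\G$ have parameters within $\epsilon$ of each other, the largest difference $e_l$ between their outputs at layer $l$ satisfies $e_0=0$ and $e_l\le\kappa e_{l-1}+\epsilon A\kappa^l$. Hence the networks differ by at most $(L+1)\epsilon A\kappa^{L+1}$. Choose $\epsilon$ to make this equal to $c_0/n$, and let $\G'\subset\G$ consist of the networks with parameters in $\epsilon\mathbb{Z}$. Then
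\[
\log|\G'|\le W\log(1+2B/\epsilon)\le C'(NL)^2\log n,
\]
where $C'$ depends only on $A$ and $c_0$.

The proof of Proposition~\ref{prop:dev} applies to $\G'$, with $|\G'|$ in place of $\Pi$. Rounding the parameters toward zero changes $\mathsf{R}_{n,m}$ by at most $4c_0/n$, so it changes $\hat D$ and $D=\E\hat D$ by at most $1/n$ each. Thus \eqref{eq:dev} extends to all of $\G$ with $r+3/n$ in place of $r$. The inequality \eqref{eq:main} follows as before, with $C$ now depending on $A$ and $c_0$.

\end{document}
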